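\documentclass[10pt,a4paper]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{Prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Information Divergence from One or Two Heat Baths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the regret function of a continuous convex function on the
states of a finite dimensional $C^*$-algebra with at least three
orthogonal states. If it satisfies sufficiency or monotonicity under
all affine maps, it is known to be proportional to information
divergence. We ask whether this remains true when the conditions are
imposed only for channels that fix prescribed faithful equilibrium
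states. For sufficiency, with no constraint on the recovery channel,
one equilibrium state is always enough. For monotonicity one is never
enough, but two are enough if their smallest eigenvalues have
different eigenspaces. For classical systems we find all sets of
equilibrium states that are enough for monotonicity: they are the sets
whose channels, used in turn, can steer any state arbitrarily close to
any other. For a fixed non-constant classical Hamiltonian, a set of
positive temperatures is enough if and only if it is unbounded.
Quantum systems are more rigid. On the $n\times n$ matrices with
$n\geq4$, two equilibrium states are enough whenever one is not a
strictly increasing function of the other.
\end{abstract}

\section{Introduction}

An optimization problem on a state space comes with a regret function,
which measures the loss from acting on a wrong belief about the state.
In many problems the regret is a multiple of the information
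divergence
\[
D(\rho\Vert\tau)=\tr\left[\rho\ln\rho-\rho\ln\tau\right].
\]
Jiao et al.\ \cite{Jiao2014} explained this for Bregman divergences on
alphabets with at least three letters by means of a sufficiency
condition. Harremo\"es \cite{Harremoes2017} extended the explanation
to regret functions on finite dimensional $C^*$-algebras, where
sufficiency, monotonicity and locality all lead to information
divergence. See \cite{Rubboli2026} for a recent account. In these
results sufficiency and monotonicity refer to all maps of the state
space into itself.

Thermodynamics offers far fewer maps. A process that uses a heat bath
and consumes no work must fix the equilibrium state. It is suggested
in \cite[Section 6.3]{Harremoes2017} that the reversible maps fixing
some equilibrium state may be numerous enough to determine the regret,
but the verification is left open. This leads to our question.
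\emph{How many heat baths, and which ones, does it take to single out
information divergence?}

We assume throughout that there are at least three orthogonal states
and that equilibrium states are faithful. The answer depends on the
condition that is imposed. Sufficiency needs only one bath
(Theorem~\ref{thm:suff}). Monotonicity needs at least two, and two
will do if their highest energy levels have different eigenspaces. For
classical systems we obtain a necessary and sufficient condition on an
arbitrary set of baths (Theorem~\ref{thm:mono}). For quantum systems
with at least four levels any change in the order of the levels is
enough (Theorem~\ref{thm:quantum}), which is false classically. A
complete criterion in the quantum case is not obtained.

\section{States, channels and regret}

Let $\mathcal B\subseteq M_n$ be a direct sum of complex matrix
algebras whose sizes add up to $n$. \emph{We always assume that
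$n\geq3$.} The state space $\mathcal S$ consists of the density
matrices in $\mathcal B$. The pure states are the projections
$[\psi]=\psi\psi^*$, where $\psi$ is a unit vector belonging to one of
the summands. The system is \emph{classical} if $\mathcal B$ is
commutative. A \emph{channel} is a completely positive trace
preserving map of $\mathcal B$ into itself.

Any faithful state $\sigma$ is the Gibbs state of some Hamiltonian and
will be called an \emph{equilibrium state}. A channel that fixes
$\sigma$ is called a \emph{$\sigma$-channel}. These are the
Gibbs-preserving maps of \cite{Faist2015}.

We use an orthonormal basis $e_1,\dots,e_n$ that is adapted to the
summands and in which a chosen equilibrium state $\sigma$ is diagonal.
The indices are called \emph{levels}, and the eigenvalue $\sigma_i$ is
the \emph{weight} of level $i$. Thus small weight means high energy.
The diagonal states form a simplex $\Delta$ with vertices
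$\delta_i=[e_i]$. The channel $E$ deletes all off-diagonal entries and
equals the average of the conjugations by diagonal unitaries.
Stochastic matrices have column sums 1, and a stochastic matrix $T$
that fixes $\sigma$ gives the $\sigma$-channel $T\circ E$. For a set
$B$ of levels, $p_{|B}$ denotes the normalized restriction of a
positive vector $p$ to $B$. We write $k^c$ for the set of levels
different from $k$.

\subsection{Regret}

In what follows $F$ is a continuous convex function on $\mathcal S$.
As in \cite{Harremoes2017} its \emph{regret function} is
\[
D_F(\rho,\tau)=F(\rho)-F(\tau)
-\lim_{t\to0^+}\frac{F(\tau+t(\rho-\tau))-F(\tau)}{t}.
\]
The regret determines $F$ up to an affine function. The entropy
$H(\rho)=-\tr[\rho\ln\rho]$ satisfies $D_{-H}=D$, so $D_F$ is
proportional to information divergence exactly when $F+cH$ is affine
for some constant $c$. Convexity forces $c\geq0$, and we allow $c=0$.

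Following \cite{Petz1988}, a channel $\Phi$ is \emph{sufficient} for
$\rho$ and $\tau$ if some recovery channel maps $\Phi(\rho)$ to $\rho$
and $\Phi(\tau)$ to $\tau$. The recovery channel need not fix any
equilibrium state.

\begin{Definition}
Let $\sigma$ be an equilibrium state and consider the inequality
\begin{equation}\label{eq:dpi}
D_F(\Phi(\rho),\Phi(\tau))\leq D_F(\rho,\tau)
\end{equation}
for $\sigma$-channels $\Phi$ and states $\rho,\tau$.
\begin{itemize}
\item $D_F$ is \emph{monotone at $\sigma$} if (\ref{eq:dpi}) always
holds.
\item $D_F$ satisfies \emph{sufficiency at $\sigma$} if
(\ref{eq:dpi}) holds with equality whenever $\Phi$ is sufficient for
$\rho$ and $\tau$.
\item $D_F$ is \emph{weakly monotone at $\sigma$} if (\ref{eq:dpi})
holds whenever $\Phi$ is sufficient for $\rho$ and $\tau$.
\end{itemize}
\end{Definition}
Each of the first two conditions implies the third. Information
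divergence satisfies all three, since it is monotone under all
channels \cite{Lindblad1975}.

\begin{lem}\label{lem:convex}
A channel $\Phi$ satisfies (\ref{eq:dpi}) for all $\rho,\tau$ in a
convex subset of $\mathcal S$ if and only if $F-F\circ\Phi$ is convex
on that subset.
\end{lem}
\begin{proof}
Restrict to a segment. Outside a countable set both $F$ and
$F\circ\Phi$ are differentiable, and at such points (\ref{eq:dpi})
says that the tangent of $F-F\circ\Phi$ lies below the graph. A
continuous function with supporting lines at a dense set of points is
convex. Conversely, if $F-F\circ\Phi$ is convex then
$D_F(\rho,\tau)=D_F(\Phi(\rho),\Phi(\tau))+D_{F-F\circ\Phi}(\rho,\tau)$,
and the last term is non-negative.
\end{proof}

Functions on $\mathcal S$ are extended to the positive cone so that
they are homogeneous of degree 1. For orthogonal states $\alpha$ and
$\beta$ we put
\[
F_{\alpha,\beta}(t)=F(t\alpha+(1-t)\beta),\qquad t\in[0,1].
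\]
For the entropy we have
\begin{equation}\label{eq:mixing}
H_{\alpha,\beta}(t)=tH(\alpha)+(1-t)H(\beta)-t\ln t-(1-t)\ln(1-t).
\end{equation}
Hence $F_{\alpha,\beta}-F_{\alpha',\beta'}$ changes only by an affine
function when a multiple of $H$ is added to $F$.

\subsection{Construction of channels}

It is convenient to work with maps that decrease the equilibrium
state, a device also used by Faist and Renner \cite{Faist2018}.

\begin{lem}\label{lem:complete}
Let $\Psi:\mathcal B\to\mathcal B$ be completely positive and trace
non-increasing with $\Psi(\sigma)\leq\sigma$. Then there is a
$\sigma$-channel $\Phi$ such that for each state $\rho$ the difference
$\Phi(\rho)-\Psi(\rho)$ is a multiple of $\sigma-\Psi(\sigma)$, and is
zero if $\tr\Psi(\rho)=1$.
\end{lem}
\begin{proof}
If $\tr\Psi(\sigma)=1$ then $\Psi$ is already a $\sigma$-channel,
because $\sigma$ is faithful. Otherwise take
\[
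\Phi(\rho)=\Psi(\rho)+\frac{\tr\rho-\tr\Psi(\rho)}{1-\tr\Psi(\sigma)}
\,(\sigma-\Psi(\sigma)).\qedhere
\]
\end{proof}

For a probability vector $w$ we write $\sqrt w=\sum_i\sqrt{w_i}\,e_i$.

\begin{lem}\label{lem:coupling}
Let $\sigma$ be diagonal. Let $\pi$ be a distribution on pairs of
levels from one summand, with first marginal $w$ and second marginal
$w'$, and assume that $\sum_i\pi(i,j)\sigma_i\leq w'_j\sigma_j$ for
all $j$. Then
\[
K=\sum_{\pi(i,j)>0}\frac{\pi(i,j)}{\sqrt{w_iw'_j}}\,e_je_i^*
\]
is a contraction in $\mathcal B$ with $K\sqrt w=\sqrt{w'}$,
$K^*\sqrt{w'}=\sqrt w$ and $K\sigma K^*\leq\sigma$.
\end{lem}
\begin{proof}
The two equations follow by inspection. For any vector $z$ the
Cauchy--Schwarz inequality gives
$|(K^*z)_i|^2\leq\sum_j\pi(i,j)|z_j|^2/w'_j$. Summing over $i$ gives
$KK^*\leq1$, and summing with the weights $\sigma_i$ gives
$K\sigma K^*\leq\sigma$.
\end{proof}

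\section{Examples}

We begin with two situations where monotonicity leaves room for other
regret functions.

\subsection{One heat bath}

\begin{Example}\label{ex:one}
For an equilibrium state $\sigma$ put
$F(\rho)=-H\left(\frac{\rho+\sigma}2\right)$. Then
\[
D_F(\rho,\tau)
=D\left(\left.\frac{\rho+\sigma}2\right\Vert\frac{\tau+\sigma}2\right).
\]
Mixing with $\sigma$ commutes with every $\sigma$-channel, so $D_F$ is
monotone at $\sigma$. It is bounded and not identically zero, so it is
not proportional to information divergence.
\end{Example}

\subsection{Baths with a common highest level}

\begin{Definition}
A non-empty set $\Sigma$ of equilibrium states is \emph{gapped} if
there are a projection $P$ and a number $\gamma\in\left]0,1\right[$
with the following property. For every $\sigma\in\Sigma$ the smallest
eigenvalue has eigenprojection $P$ and is at most $\gamma$ times any
larger eigenvalue.
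\end{Definition}
A finite set is gapped precisely when its members share the
eigenprojection of the smallest eigenvalue.

For a classical system we regard $P$ as a set of levels.
Wojew\'odka-\'Sci\k{a}\.zko, Pucha{\l}a and Korzekwa
\cite[Theorem 1]{Engines2024} showed that alternating between two
finite temperatures cannot drive all the population into a
non-degenerate highest level. The invariant set below is a version of
their bound. We modify the entropy outside this set. The quantity
$x^2g''(x)$ used for this also governs monotonicity under dilations in
\cite{HarremoesSpin}.

\begin{Prop}\label{prop:gapped}
Let $\Sigma$ be a gapped set for a classical system, and let
$r=\max\{\gamma,4/5\}$. Put $\kappa(x)=\exp(-1/(x-r))$ for $x>r$ and
$\kappa(x)=0$ for $x\leq r$. Let $g$ be the smooth function that
vanishes on $[0,r]$ and satisfies $x^2g''(x)=\kappa(x)$, and put
\[
F(p)=-H(p)+\sum_{u\in P}g(p_u).
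\]
Then $D_F$ is monotone at every $\sigma\in\Sigma$, but it is not
proportional to information divergence. Further, the set
$\{p: p_u\leq r\text{ for all }u\in P\}$ is invariant under all
$\sigma$-channels with $\sigma\in\Sigma$.
\end{Prop}
\begin{proof}
The function $F$ equals $-H$ near the uniform distribution but not
everywhere, so $F+cH$ is never affine. Let $T$ be a stochastic matrix
that fixes some $\sigma\in\Sigma$. For $u\in P$ the equation
$(T\sigma)_u=\sigma_u$ gives
\begin{equation}\label{eq:row}
\sum_{i\in P}T_{ui}+\gamma^{-1}\sum_{i\notin P}T_{ui}\leq1,
\qquad\text{and so}\qquad
(Tp)_u\leq\max\Bigl\{\gamma,\max_{i\in P}p_i\Bigr\}.
\end{equation}
This proves the invariance.

By Lemma~\ref{lem:convex} it remains to show that $F-F\circ T$ is
convex. Let $p$ be strictly positive and let $z$ have coordinate sum
zero. Then $q=Tp$ is strictly positive. Put $\xi_i=z_i/p_i$ and
$\eta_l=(Tz)_l/q_l$. The second derivative of $F-F\circ T$ at $p$ in
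the direction $z$ is
\begin{equation}\label{eq:second}
L+\sum_{u\in P}\kappa(p_u)\xi_u^2-\sum_{u\in P}\kappa(q_u)\eta_u^2,
\end{equation}
where
\[
L=\sum_ip_i\xi_i^2-\sum_lq_l\eta_l^2
=\sum_{l,i}T_{li}\,p_i(\xi_i-\eta_l)^2\geq0.
\]
We may assume that $y=q_u>r$ for some $u\in P$, and this $u$ is
unique. By (\ref{eq:row}) there is $j\in P$ with $x=p_j\geq y$. Put
$a=T_{uj}x$ and $b=y-a$. Row $u$ of $T$ has sum at most 1 and $x>4/5$,
so
\[
b\leq(1-T_{uj})(1-x)\leq\frac{x-a}4.
\]
It follows that $3b\leq x-y\leq1/5$ and $a=y-b>2/3$. The definition of
$\eta_u$ gives
$a(\eta_u-\xi_j)=\sum_{i\neq j}T_{ui}\,p_i(\xi_i-\eta_u)$. By the
Cauchy--Schwarz inequality
\[
(\eta_u-\xi_j)^2\leq\frac{b}{a^2}L\leq(x-y)L.
\]
A second application of the same inequality yields
\[
\eta_u^2\leq\left(\frac1{\kappa(x)}+x-y\right)
\left(\kappa(x)\xi_j^2+L\right).
\]
The derivative of $1/\kappa$ is at most $-1$ on $\left]r,1\right]$, so
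the first factor is at most $1/\kappa(y)$. Therefore
(\ref{eq:second}) is non-negative.
\end{proof}

\section{Sufficiency at one equilibrium state}

Sufficiency was proposed as a condition on divergences in
\cite{Harremoes2007}. In the unrestricted setting it follows from
monotonicity. At a single equilibrium state it turns out to be the
stronger of the two conditions.

\begin{thm}\label{thm:suff}
Let $F$ be continuous and convex on the states of a finite dimensional
$C^*$-algebra with at least three orthogonal states, and let $\sigma$
be a faithful state. The following conditions are equivalent.
\begin{itemize}
\item The regret $D_F$ satisfies sufficiency at $\sigma$.
\item The regret $D_F$ is a multiple of information divergence.
\end{itemize}
\end{thm}

We first identify $F$ on the diagonal states and then pass to all
states. Both parts are formulated so that they can be used again for
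monotonicity.

\subsection{Locality on the simplex}

Let $\Omega\subseteq\left]0,\infty\right[^n$ be a non-empty open
convex cone. We say that $F$ is \emph{local at level $k$ on $\Omega$}
if $F_{\delta_k,\tau}-F_{\delta_k,\tau'}$ is affine for all
$\tau,\tau'\in\{p_{|k^c}:p\in\Omega\}$. This is a fragment of the
locality condition of \cite{Harremoes2017}. The next lemma is a
variant of the classical solution of the fundamental equation of
information \cite{Aczel1975}.

\begin{lem}\label{lem:local}
Assume that $F$ is local on $\Omega$ at each level in a set $J$ with
$|J|\geq2$. Then there is a constant $c$ such that $\partial_k(F+cH)$
is constant on $\Omega$ for each $k\in J$. If $|J|\geq n-1$ then
$F+cH$ is linear on $\Omega$.
\end{lem}
\begin{proof}
Derivatives are taken in the sense of distributions. Locality at $k$
gives
\[
F(x\delta_k+y\tau)=F(x\delta_k+y\tau')-yF(\tau')+F(y\tau).
\]
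Keeping $\tau'$ fixed, we see that $F(p)$ is a function of $p_k$ and
$\sum_{i\neq k}p_i$ plus a function that does not depend on $p_k$.
Hence $\partial_k\partial_iF$ is the same for all $i\neq k$. For
distinct $k,l\in J$ the two families of derivatives have
$\partial_k\partial_lF$ in common, so there is one distribution $w$
with $\partial_k\partial_iF=w$ for all $k\in J$ and $i\neq k$.

Fix distinct $k,l\in J$. For any third level $i$, each of
$\partial_iw$, $\partial_kw$ and $\partial_lw$ equals
$\partial_i\partial_k\partial_lF$. Thus all first derivatives of $w$
agree. Put $s=\sum_ip_i$. Since $w$ is homogeneous of degree $-1$,
Euler's identity reads $s\,\partial_iw=-w$. Therefore $sw$ is a
constant, which we call $-c$.

The mixed second derivatives of $H(p)=s\ln s-\sum_ip_i\ln p_i$ equal
$1/s$. So $G=F+cH$ satisfies $\partial_i\partial_kG=0$ for $k\in J$
and $i\neq k$, and Euler's identity for $\partial_kG$ gives
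$\partial_k^2G=0$. If $|J|\geq n-1$ then all mixed second derivatives
of $G$ vanish, and the last argument applies to every level.
\end{proof}

\subsection{From diagonal states to all states}

If all channels are available, any state can be diagonalized without
changing the regret. The unitaries that fix $\sigma$ may all be
diagonal, so we have to use irreversible channels instead.

\begin{Prop}\label{prop:extension}
Assume that $D_F$ is weakly monotone at a diagonal equilibrium state
$\sigma$. If $F+cH$ is affine on $\Delta$, then it is affine on
$\mathcal S$.
\end{Prop}
\begin{proof}
Conjugation by a diagonal unitary and its inverse are
$\sigma$-channels that are sufficient for all pairs. By
Lemma~\ref{lem:convex} they change $F$ only by an affine function.
After averaging and subtracting an affine function we may assume that
$G=F+cH$ is invariant under diagonal unitaries and vanishes on
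$\Delta$. We shall prove that $G=0$.

Write $(\alpha,\beta)\to(\alpha',\beta')$ if both pairs are orthogonal
and some $\sigma$-channel maps $\alpha$ to $\alpha'$ and $\beta$ to
$\beta'$. Such a channel is sufficient for all mixtures of $\alpha$
and $\beta$: one recovers them by measuring the support of $\alpha'$
and preparing $\alpha$ or $\beta$. By Lemma~\ref{lem:convex} and
(\ref{eq:mixing}),
\begin{equation}\label{eq:arrow}
(\alpha,\beta)\to(\alpha',\beta')\quad\Longrightarrow\quad
G_{\alpha,\beta}-G_{\alpha',\beta'}\text{ is convex.}
\end{equation}

We also need a lower bound. Jensen's inequality gives
$F(\rho)\geq F(E\rho)$, that is, $G(\rho)\geq c(H(\rho)-H(E\rho))$.
Let $\omega_A$ be the uniform distribution on a set $A$ of levels. For
states supported on $A$ the right hand side is
$O(\Vert\rho-\omega_A\Vert^2)$ near $\omega_A$, and $G(\omega_A)=0$.
This has the following consequence.
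\begin{itemize}
\item[$(*)$] If $G$ is convex on a segment that contains $\omega_A$
and consists of states supported on $A$, then $G\geq0$ on that
segment.
\end{itemize}

\emph{Step 1. $G(x+y)=G(x)+G(y)$ if $x,y\geq0$ are supported on
disjoint sets of levels.}
Let the states $\alpha$ and $\beta$ be supported on disjoint sets $A$
and $B$. Let $a$ and $b$ be levels of least weight in $A$ and in $B$.
Lemma~\ref{lem:complete} applies to
$\Psi(\rho)=\rho_{aa}\alpha+\rho_{bb}\beta$, so
\[
(\delta_a,\delta_b)\to(\alpha,\beta)\to(E\alpha,E\beta).
\]
By (\ref{eq:arrow}) the function $G_{\alpha,\beta}$ is both concave
and convex.

\emph{Step 2. $G$ vanishes on states supported on two levels.}
Let $k\neq l$ belong to the same summand with $\sigma_k\geq\sigma_l$,
and let $j$ be any third level. For $\theta\in[0,\pi/2]$ put
\begin{equation}\label{eq:angles}
\psi_\theta=\cos\theta\,e_k+\sin\theta\,e_l,\qquad
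\phi_\theta=-\sin\theta\,e_k+\cos\theta\,e_l,
\end{equation}
and for $x,y\geq0$ put
\[
m_\theta(x,y)=G\bigl(x[\psi_\theta]+y[\phi_\theta]\bigr)
-xG([\psi_\theta])-yG([\phi_\theta]).
\]
Let $\beta_{\theta,s}=s[\phi_\theta]+(1-s)\delta_j$. By Step 1,
$G_{[\psi_\theta],\beta_{\theta,s}}(t)$ equals $m_\theta(t,s(1-t))$
plus an affine function of $t$.

If $0<s\leq\sigma_l$ then
$\Psi(\rho)=\rho_{ll}[\psi_\theta]+\rho_{jj}\beta_{\theta,s}$
satisfies
$\Psi(\sigma)\leq\sigma_l(\delta_k+\delta_l)+\sigma_j\delta_j\leq\sigma$.
Hence $(\delta_l,\delta_j)\to([\psi_\theta],\beta_{\theta,s})$, and by
homogeneity $m_\theta$ is concave on the quadrant. It is therefore
superadditive. As it vanishes on the axes, it is non-negative and
non-decreasing in each variable.

Now let $0<\theta<\pi/2$. For small $\varepsilon>0$ apply
Lemma~\ref{lem:coupling} with
\[
\pi(k,k)=\cos^2\theta,\qquad\pi(l,k)=\varepsilon,\qquad
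\pi(l,l)=\sin^2\theta-\varepsilon.
\]
We get $K\psi_\theta=\psi_{\theta'}$ and
$K^*\psi_{\theta'}=\psi_\theta$ with $\theta'<\theta$. It follows that
$K[\phi_\theta]K^*=s[\phi_{\theta'}]$ and
$K^*K=[\psi_\theta]+s[\phi_\theta]$ for some $s\leq1$. As
$\varepsilon\to0$ we have $K\to\delta_k+\delta_l$ and $s\to1$. Once
$1-s\leq\sigma_j$, Lemma~\ref{lem:complete} applies to
\[
\Psi(\rho)=K\rho K^*+(1-s)\tr\bigl([\phi_\theta]\rho\bigr)\,\delta_j,
\]
and we obtain
$([\psi_\theta],[\phi_\theta])\to([\psi_{\theta'}],\beta_{\theta',s})$.
So $m_\theta(t,1-t)-m_{\theta'}(t,s(1-t))$ is convex in $t$. It
vanishes at both end points, whence
\[
m_\theta(1,1)\leq m_{\theta'}(1,s)\leq m_{\theta'}(1,1).
\]
The smallest maximizer of the continuous function
$\theta\mapsto m_\theta(1,1)$ is therefore $0$ or $\pi/2$, where the
value is zero. Thus $m_\theta(1,1)=0$ for all $\theta$, and
monotonicity and homogeneity give $m_\theta=0$.

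We conclude that $G$ is affine between $[\psi_\theta]$ and
$[\phi_\theta]$. It is zero at the midpoint and non-negative by $(*)$,
so it vanishes on this segment. Up to diagonal unitaries these
segments cover all states supported on $\{k,l\}$.

\emph{Step 3. $G_{[\psi],\tau}$ is convex for every pure state
$[\psi]$ and every state $\tau$ orthogonal to it.}
We may assume that $\psi=\sqrt w$. Put $\mu=\sum_iw_i\sigma_i$, and
consider only levels in the summand of $\psi$. We construct a
distribution $\pi$ with first marginal $w$ that satisfies the
hypothesis of Lemma~\ref{lem:coupling} with equality, and whose second
marginal $w'$ is supported on at most two levels.

If $\mu=\sigma_k$ for some $k$, take $\pi(i,k)=w_i$. Otherwise let
$\sigma_l<\mu<\sigma_k$ be the weights closest to $\mu$ on either
side. Let $w^-$ and $w^+$ be $w$ conditioned on $\sigma_i<\mu$ and on
$\sigma_i>\mu$. The mean weight is at most $\sigma_l$ under $w^-$ and
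at least $\sigma_k$ under $w^+$. Hence the segment from $w^-$ to $w^+$
contains distributions $w^l$ and $w^k$ with mean weights $\sigma_l$
and $\sigma_k$, and $w$ lies between them. Write $w=w'_lw^l+w'_kw^k$
and take $\pi(i,j)=w'_jw^j_i$ for $j\in\{k,l\}$.

Let $K$ be given by Lemma~\ref{lem:coupling}, let $\psi'=\sqrt{w'}$,
and let $\Phi$ be the channel that Lemma~\ref{lem:complete} gives for
$\rho\mapsto K\rho K^*$. Then $\Phi([\psi])=[\psi']$. Since
$K^*\psi'=\psi$ we have
\[
\langle\psi',K\tau K^*\psi'\rangle=0,\qquad
\langle\psi',(\sigma-K\sigma K^*)\psi'\rangle=\mu-\mu=0,
\]
so $\Phi(\tau)$ is orthogonal to $[\psi']$. Follow $\Phi$ by the
pinching that deletes all off-diagonal entries except those within the
support of $w'$. This gives $([\psi],\tau)\to([\psi'],\tau')$, where
$G_{[\psi'],\tau'}=0$ by Steps 1 and 2. Now use (\ref{eq:arrow}).

\emph{Step 4. $G$ vanishes on pure states.}
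Step 3 with $\tau=(1-[\psi])/(n-1)$ and $(*)$ show that
$G([\psi])\geq0$ for all pure states. We use induction on the number
of levels in the support of $\psi$, the case of one level being clear.
Write $\psi$ as a combination of some $e_k$ and a unit vector $\chi$
with smaller support that does not contain $k$. Let $\phi$ be a unit
vector orthogonal to $\psi$ in the plane spanned by $e_k$ and $\chi$.
Let $l$ have least weight in the support of $\chi$. The partial
isometry $K=e_ke_k^*+\chi e_l^*$ satisfies
$K\sigma K^*=\sigma_k\delta_k+\sigma_l[\chi]\leq\sigma$, so
$([K^*\psi],[K^*\phi])\to([\psi],[\phi])$. By Step 2 the function
$G_{[\psi],[\phi]}$ is concave. With Step 1 and the induction
hypothesis we get
\[
G([\psi])+G([\phi])\leq G([\psi]+[\phi])=G(\delta_k)+G([\chi])=0.
\]
Both terms on the left are non-negative, so they vanish.

\emph{Step 5. $G=0$.}
Let $[\psi_1],\dots,[\psi_n]$ be orthogonal pure states and put
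$f(x)=G\left(\sum_ix_i[\psi_i]\right)$. By Step 3 and homogeneity, $f$
is convex in each variable separately. Splitting off one pure state at
a time, Steps 3 and 4 give $f\leq0$. Also $f(1,\dots,1)=0$. A
non-positive convex function on $\left]0,\infty\right[$ that has a
zero vanishes identically. Changing one variable at a time we obtain
$f=0$ for positive arguments, and continuity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Assume sufficiency at $\sigma$, and let $\sigma$ be diagonal. The
stochastic matrix that fixes $\delta_k$ and maps the other vertices to
$\sigma_{|k^c}$ fixes $\sigma$. For any distribution $\tau$ on $k^c$
it is sufficient for all mixtures of $\delta_k$ and $\tau$. Hence
$F_{\delta_k,\tau}$ and $F_{\delta_k,\sigma_{|k^c}}$ have the same
regret function and differ by an affine function. Thus $F$ is local at
all levels on $\left]0,\infty\right[^n$, and Lemma~\ref{lem:local} and
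Proposition~\ref{prop:extension} apply. The converse follows from the
monotonicity of information divergence.
\end{proof}

\section{Monotonicity at several equilibrium states}

\begin{Definition}
A set $\Sigma$ of equilibrium states is \emph{determining} if every
regret function $D_F$ that is monotone at each $\sigma\in\Sigma$ is
proportional to information divergence.
\end{Definition}

By Example~\ref{ex:one} a determining set has at least two elements.

\begin{thm}\label{thm:mono}
Let $\Sigma$ be a non-empty set of faithful states on a finite
dimensional $C^*$-algebra with at least three orthogonal states. If
$\Sigma$ is not gapped then it is determining. If the algebra is
commutative then the following conditions are equivalent.
\begin{itemize}
\item The set $\Sigma$ is determining.
\item The set $\Sigma$ is not gapped.
\item Any state can be mapped arbitrarily close to any other state by
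a finite sequence of channels, each of which fixes some member of
$\Sigma$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:quantum}
Let $\sigma$ and $\sigma'$ be faithful states on $M_n$, where
$n\geq4$. If there is no strictly increasing function $f$ with
$\sigma'=f(\sigma)$, then $\{\sigma,\sigma'\}$ is determining.
\end{thm}

The idea of the proofs is that a second bath can undo what the first
one did, so that certain inequalities become equations.

\subsection{Reduction to diagonal equilibrium states}

\begin{lem}\label{lem:diagonal}
Assume that $D_F$ is monotone at each member of $\Sigma$ and that one
member is diagonal. Then there is a set $\Sigma_0$ of diagonal
equilibrium states with the following properties.
\begin{itemize}
\item $D_F$ is monotone at each member of $\Sigma_0$.
\item The same spectra occur in $\Sigma_0$ and in $\Sigma$.
\item If the $m$'th smallest of the distinct eigenvalues has the same
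eigenprojection for all members of $\Sigma_0$, then this also holds
for $\Sigma$.
\end{itemize}
\end{lem}
\begin{proof}
The unitaries $U\in\mathcal B$ for which $F(\rho)-F(U\rho U^*)$ is
affine form a closed group $\Gamma$. By Lemma~\ref{lem:convex} it
contains every unitary in $\mathcal B$ that commutes with a member of
$\Sigma$. Let $\mathcal C$ be the complex span of the Lie algebra of
$\Gamma$. It is closed under commutators and adjoints, and it contains
$\Sigma$ and all diagonal matrices. Being invariant under commutators
with diagonal matrices, it is spanned by matrix units. The relation
$e_ie_j^*\in\mathcal C$ is an equivalence relation, so $\mathcal C$ is
the algebra of block diagonal matrices for a partition of the levels.
Its skew-adjoint part is the Lie algebra of $\Gamma$, and therefore
$\Gamma$ contains all unitaries in $\mathcal C$.

Let $\Sigma_0$ consist of the diagonal states of the form
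$U\sigma U^*$ with $\sigma\in\Sigma$ and $U$ unitary in $\mathcal C$.
The first property holds because $U\in\Gamma$, and the second because
$\Sigma\subseteq\mathcal C$. The set $\Sigma_0$ is invariant under
permutations within the blocks. A common eigenprojection as in the
third property is therefore a sum of block identities, and it commutes
with all the unitaries $U$.
\end{proof}

A related question, namely when the diagonal unitaries of two bases
generate all unitaries, is studied in \cite[Section 3]{Engines2024}.

\subsection{Resetting a set of levels}

Let $\mathcal M$ denote the set of stochastic matrices $T$ for which
$F-F\circ T$ is convex on $\Delta$. It is closed under limits and
products. In this subsection $\sigma$ and $\sigma'$ are strictly
positive probability vectors. We call them \emph{admissible} if
$\mathcal M$ contains every stochastic matrix that fixes one of them.
This is the case if $D_F$ is monotone at both.

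For a distribution $\tau$ on a set $B$ of levels, the \emph{reset}
$R_{B,\tau}$ maps $\delta_i$ to $\tau$ for $i\in B$ and fixes the
other vertices. If $R_{B,\tau}$ and $R_{B,\tau'}$ both belong to
$\mathcal M$, then
\begin{equation}\label{eq:reset}
F_{\beta,\tau}-F_{\beta,\tau'}\text{ is affine for every distribution
$\beta$ on the complement of $B$,}
\end{equation}
since this function is both convex and concave.

\begin{lem}\label{lem:tube}
Let $\sigma,\sigma'$ be admissible with
$\sigma_{|k^c}\neq\sigma'_{|k^c}$. Then $F$ is local at $k$ on a cone
$\Omega_k=\{x\delta_k+y\tau:x,y>0,\ \tau\in N\}$, where $N$ is an open
convex neighborhood of $\sigma_{|k^c}$ among the strictly positive
distributions on $k^c$.
\end{lem}
\begin{proof}
Put $B=k^c$ and choose a linear function $\ell$ with
$\ell(\sigma_{|B})=0$ and $\ell(\sigma'_{|B})=1$. Let $T$ fix
$\delta_k$ and map $\delta_i$ to
$\sigma_{|B}+\ell(\delta_i)(\tau-\sigma_{|B})$ for $i\in B$. For
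$\tau$ close to $\sigma_{|B}$ this is a stochastic matrix that fixes
$\sigma$. Hence $R_{B,\tau}=TR_{B,\sigma'_{|B}}\in\mathcal M$, and
(\ref{eq:reset}) applies.
\end{proof}

To get further we need resets to arbitrary distributions. Let
$|B|\geq2$, let $j\in B$, and put $a=\sigma_{|B}$. For a distribution
$\tau$ on $B$ with $a_j\tau\leq a$ define a stochastic matrix by
\begin{equation}\label{eq:FOR}
\delta_j\mapsto\tau,\qquad
\delta_i\mapsto\frac{a-a_j\tau}{1-a_j}\quad(i\in B\setminus\{j\}),\qquad
\delta_i\mapsto\delta_i\quad(i\notin B).
\end{equation}
It fixes $\sigma$. If $j$ has least weight in $B$ then every $\tau$ is
allowed. This map is taken from \cite{Faist2015}. The two-stroke cycle
in the next lemma is of the kind studied in
\cite[Section 2]{Engines2024}, where it is proved that one finite and
one infinite temperature make all classical states reachable.

We say that the levels $u$ and $v$ \emph{cross} if $\sigma_u<\sigma_v$
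and $\sigma'_v\leq\sigma'_u$. They \emph{cross at the top} if in
addition $u$ has least weight for $\sigma$ and $v$ has least weight
for $\sigma'$.

\begin{lem}\label{lem:pump}
If $u,v\in B$ cross, then $R_{B,\delta_u}$ is a limit of products of
stochastic matrices that act within $B$ and fix $\sigma$ or $\sigma'$.
If they cross at the top, the same holds for every reset $R_{B,\tau}$.
\end{lem}
\begin{proof}
Put $a=\sigma_{|B}$ and $b=\sigma'_{|B}$. Let $T$ be the matrix
(\ref{eq:FOR}) for $\sigma$ with $\delta_u\mapsto\delta_v$, and let
$T'$ be the one for $\sigma'$ with $\delta_v\mapsto\delta_u$. For a
distribution $q$ on $B$ we find
\[
1-(T'Tq)_u=\frac{1-b_u}{1-b_v}\,\bigl(1-(Tq)_v\bigr)
=\frac{1-b_u}{1-b_v}\cdot\frac{1-a_v}{1-a_u}\,(1-q_u).
\]
The constant factor is less than 1, so the powers of $T'T$ converge to
$R_{B,\delta_u}$. For the last claim, follow this reset by the matrix
(\ref{eq:FOR}) with $\delta_u\mapsto\tau$.
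\end{proof}

\begin{lem}\label{lem:simplex}
Let $\sigma,\sigma'$ be admissible, let $u$ and $v$ cross, and assume
that $\mathcal M$ contains all resets $R_{B,\tau}$ with $u,v\in B$. If
$n\geq4$, or if $u$ and $v$ cross at the top, then $F+cH$ is affine on
$\Delta$ for some $c$.
\end{lem}
\begin{proof}
By (\ref{eq:reset}), $F$ is local on $\left]0,\infty\right[^n$ at
every level different from $u$ and $v$. The ratio $\sigma'_i/\sigma_i$
has different values at $u$ and $v$. Since there is a third level, the
ratio is non-constant on $u^c$ or on $v^c$. The rest of the argument
is symmetric in $(u,\sigma)$ and $(v,\sigma')$, so assume that it is
non-constant on $u^c$. By Lemma~\ref{lem:tube}, and
Lemma~\ref{lem:local} with $J=v^c$, some $G=F+cH$ is linear on
$\Omega_u$.

Using (\ref{eq:reset}) with $B=\{u,v\}$ and (\ref{eq:mixing}), we see
that $G(p)$ equals $G(p_u\delta_u+p_v\delta_v)$ plus a function of
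$p_u+p_v$ and the remaining coordinates. Every positive value of
$p_u/p_v$ occurs in $\Omega_u$. By moving in the direction
$\delta_u-\delta_v$ we see that $G_{\delta_u,\delta_v}$ is locally
affine on $\left]0,1\right[$, and hence affine.

Assume that $n\geq4$. Then Lemma~\ref{lem:local} applies on
$\left]0,\infty\right[^n$ with $J$ equal to the complement of
$\{u,v\}$. Comparison on $\Omega_u$ shows that it gives the same
constant $c$. So $G(p)$ equals $G(p_u\delta_u+p_v\delta_v)$ plus a
linear function, and $G$ is linear.

Assume instead that the levels cross at the top, and let $\tau$ be any
distribution on $u^c$. The matrix (\ref{eq:FOR}) for $\sigma'$ with
$B=u^c$ and $j=v$ maps $(\delta_u,\delta_v)$ to $(\delta_u,\tau)$, so
$G_{\delta_u,\tau}$ is concave. A reset that fixes $\sigma$ maps
$(\delta_u,\tau)$ to $(\delta_u,\sigma_{|u^c})$. The open segment
between the last two states lies in $\Omega_u$, so $G_{\delta_u,\tau}$
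is also convex. Thus $F$ is local at $u$ on
$\left]0,\infty\right[^n$, and Lemma~\ref{lem:local} with $J=v^c$
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Assume that $\Sigma$ is not gapped and that $D_F$ is monotone at each
of its members. The set $\Sigma_0$ of Lemma~\ref{lem:diagonal} is not
gapped either. Let $\mathcal M_0\subseteq\mathcal M$ be the closed
semigroup generated by the stochastic matrices that fix a member of
$\Sigma_0$. We claim that there are $\sigma,\sigma'$ with a crossing
at the top such that $\mathcal M_0$ contains every stochastic matrix
fixing one of them.

If two members of $\Sigma_0$ have different sets of levels of least
weight, name them so that some level $v$ has least weight for
$\sigma'$ but not for $\sigma$. Any level $u$ of least weight for
$\sigma$ then crosses $v$ at the top.

Otherwise all members have the same set $P$ of levels of least weight.
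Since $\Sigma_0$ is not gapped, there are $u\in P$ and $v\notin P$
such that $r=\sigma_u/\sigma_v$ comes arbitrarily close to 1 for
$\sigma\in\Sigma_0$. The matrix that maps $\delta_u$ to $\delta_v$,
maps $\delta_v$ to $r\delta_u+(1-r)\delta_v$ and fixes the other
vertices also fixes $\sigma$. In the limit we find that the
transposition $\Pi$ of $u$ and $v$ belongs to $\mathcal M_0$. Take any
$\sigma\in\Sigma_0$ and $\sigma'=\Pi\sigma$. A stochastic matrix that
fixes $\sigma'$ has the form $\Pi T\Pi$ with $T\sigma=\sigma$, and the
claim follows.

By Lemmas~\ref{lem:pump} and \ref{lem:simplex} some $F+cH$ is affine
on $\Delta$. Proposition~\ref{prop:extension}, applied at a member of
$\Sigma_0$, shows that it is affine on $\mathcal S$. Hence $\Sigma$ is
determining.

In the commutative case we may take $\Sigma_0=\Sigma$. If $\Sigma$ is
not gapped, Lemma~\ref{lem:pump} with $B$ equal to the set of all
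levels shows that $\mathcal M_0$ contains all constant maps, which
gives the third condition. If $\Sigma$ is gapped,
Proposition~\ref{prop:gapped} shows that both the first and the third
condition fail.
\end{proof}

\subsection{Pumping with coherence}

For a classical system a crossing of lower levels does not help to
fill the highest level. For a quantum system it does, because the
highest level can be approached through superpositions.

\begin{lem}\label{lem:coherent}
Let $\mathcal B=M_n$ and let $D_F$ be monotone at the diagonal
equilibrium states $\sigma$ and $\sigma'$. If $u$ and $v$ cross, then
$\mathcal M$ contains all resets $R_{B,\tau}$ with $u,v\in B$.
\end{lem}
\begin{proof}
Let $Q$ be the projection onto the levels in $B$, and put
$a=\sigma_{|B}$ and $b=\sigma'_{|B}$. Let $\mathcal K$ be the closed
semigroup generated by the channels on $QM_nQ$ that fix $a$ or $b$.
Extend $\Phi\in\mathcal K$ to $M_n$ by
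\[
\tilde\Phi(\rho)=\Phi(Q\rho Q)+(1-Q)\rho(1-Q).
\]
The extension respects products and limits, and the extended
generators fix $\sigma$ or $\sigma'$. So $F-F\circ\tilde\Phi$ is
convex for all $\Phi\in\mathcal K$.

Let $C$ be the set of states $\tau$ for which the constant channel
with value $\tau$ belongs to $\mathcal K$. The set $C$ is closed and
invariant under $\mathcal K$, and $\delta_u\in C$ by
Lemma~\ref{lem:pump}. We have to show that $C$ contains all
distributions on $B$. Let $j$ have least $\sigma$-weight in $B$. In
view of (\ref{eq:FOR}) it is enough to show that $\delta_j\in C$. We
have $j\neq v$, and we may assume that $j\neq u$.

Define $\psi_\theta$ and $\phi_\theta$ by (\ref{eq:angles}) with
$(j,u)$ in place of $(k,l)$. Let $\theta\in[0,\pi/2]$ be minimal with
$[\psi_\theta]\in C$, and suppose that $\theta>0$. Put
\[
V=e_je_j^*+e_ve_u^*,\qquad K=V\bigl(1-\varepsilon[\phi_\theta]\bigr),
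\qquad0<\varepsilon<1.
\]
Then $K$ is a contraction with $K\psi_\theta=V\psi_\theta$. Its range
is the plane spanned by $e_j$ and $e_v$, and on this plane
\[
a-KaK^*=\begin{pmatrix}
2\varepsilon a_j\sin^2\theta+O(\varepsilon^2)&O(\varepsilon)\\
O(\varepsilon)&a_v-a_u+O(\varepsilon)
\end{pmatrix}.
\]
Since $a_v>a_u$, this is positive definite for small $\varepsilon$. It
remains so when $K$ is followed by a sufficiently small rotation of
the plane. In this way we get a contraction $K'$ with
$K'aK'^*\leq a$ and $K'\psi_\theta=V\psi_{\theta'}$, where
$0\leq\theta'<\theta$. Further,
$V^*bV=b_j\delta_j+b_v\delta_u\leq b$. Applying
Lemma~\ref{lem:complete} first to $K'$ and $a$ and then to $V^*$ and
$b$ gives $[\psi_{\theta'}]\in C$. This contradicts the minimality of
$\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
By assumption the two states do not have the same eigenprojections in
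the same order. By Lemma~\ref{lem:diagonal} we may replace them by two
diagonal states that order the levels differently. With a suitable
naming of these states two levels cross. Now apply
Lemma~\ref{lem:coherent}, Lemma~\ref{lem:simplex} and
Proposition~\ref{prop:extension}.
\end{proof}

\begin{Example}
The states $\frac1{10}\mathrm{diag}(1,2,3,4)$ and
$\frac1{10}\mathrm{diag}(1,2,4,3)$ form a gapped set. This set is not
determining for the classical system with four levels, but it is
determining for $M_4$. In particular the function of
Proposition~\ref{prop:gapped} has no extension to density matrices
whose regret is monotone at both states.
\end{Example}

\section{Applications}

\subsection{Statistical mechanics}

Let the Hamiltonian $\hat H\in\mathcal B$ be self-adjoint and not a
multiple of the identity. With Boltzmann's constant equal to 1, the
equilibrium state at temperature $T$ is proportional to
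$\exp(-\hat H/T)$.

\begin{cor}
Assume that there are at least three orthogonal states. The
equilibrium states of $\hat H$ at an unbounded set of positive
temperatures form a determining set. For a classical system the
equilibrium states at a bounded set of positive temperatures never do.
\end{cor}
\begin{proof}
At every positive temperature the smallest eigenvalue belongs to the
eigenspace of highest energy. Its ratio to the next eigenvalue is
$\exp(-d/T)$, where $d>0$ is the distance between the two highest
energies. So the set is gapped exactly when the temperatures are
bounded, and Theorem~\ref{thm:mono} applies.
\end{proof}

Thus a whole interval $\left]0,T_0\right]$ of temperatures does not
determine the regret of a classical system, whereas one finite
temperature together with infinite temperature does. For a spin $s$
particle with $s\geq1$, a single positive temperature and two
different directions of the magnetic field are enough, since the
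highest level depends on the direction.

We can now return to the suggestion in
\cite[Section 6.3]{Harremoes2017}. If reversible means sufficient,
then Theorem~\ref{thm:suff} confirms it, even at a single temperature.
If the recovery channel must also fix one of the available equilibrium
states, then the regret functions of Example~\ref{ex:one} and
Proposition~\ref{prop:gapped} are invariant under the reversible maps.
With that reading one temperature is never enough, and for a classical
system no bounded range is enough.

\subsection{Analytic payoff functions}

The function in Proposition~\ref{prop:gapped} is infinitely often
differentiable in the interior of the simplex. It could not have been
chosen analytic if there are two or more baths.

\begin{cor}\label{cor:analytic}
Assume that there are at least three orthogonal states and that $F$ is
real analytic on the set of faithful states. If $D_F$ is monotone at
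two different equilibrium states, then it is proportional to
information divergence.
\end{cor}
\begin{proof}
If the set $\Sigma_0$ of Lemma~\ref{lem:diagonal} had only one
element, the two states would have the same eigenvalues and
eigenprojections. So $D_F$ is monotone at two diagonal states
$\sigma\neq\sigma'$. Since $n\geq3$, the ratio $\sigma'_i/\sigma_i$ is
constant on $k^c$ for at most one level $k$. By Lemmas~\ref{lem:tube}
and \ref{lem:local} some $F+cH$ is affine near $\sigma$ in $\Delta$.
By analyticity and continuity it is affine on $\Delta$, and
Proposition~\ref{prop:extension} applies.
\end{proof}

For instance, the regret of the Brier score is monotone under doubly
stochastic matrices. On three or more outcomes it cannot be monotone
at any strictly positive distribution other than the uniform one.

\section{Concluding remarks}

Quantum relative entropy has also been characterized without assuming
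that it is a regret function. Matsumoto \cite{Matsumoto2010} and
Wilming, Gallego and Eisert \cite{Wilming2017} combine data processing
with conditions on composite systems, and Gour \cite{Gour2026} uses
catalysts. Gour also shows that classical values determine the quantum
extension of a regular divergence that respects binary testing, which
is analogous to Proposition~\ref{prop:extension} under a different
hypothesis. These results concern divergences on systems of all sizes
that are monotone under all channels. Here the system is fixed, and
only channels that preserve given equilibrium states are used.

For classical systems Theorem~\ref{thm:mono} has a simple reading.
Monotonicity singles out the entropy exactly when the baths together
can approximately prepare every state. As long as some states are out
of reach, the entropy can be altered there without any violation of
data processing.

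For quantum systems our answer is incomplete. A gapped set may be
determining, as Theorem~\ref{thm:quantum} shows, and we have no
criterion that decides all gapped sets. In particular we do not know
whether two finite positive temperatures for one Hamiltonian on $M_n$
are determining. By Corollary~\ref{cor:analytic} a counterexample
would have to be non-analytic, and by
Proposition~\ref{prop:extension} its regret would have to differ from
every multiple of information divergence already on the diagonal
states.

\end{document}
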